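# Online Knapsack with Small Removable Items: The Sharp Trade-off When Recourse Is at Least the Inverse Item Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the online unweighted knapsack problem with removable items of size at most $u$, where up to $r$ discarded items may be reinserted (recourse). For $r\ge 1/u$, we show that the best deterministic competitive ratio is $1-(1+o(1))/\Lambda(u,r)$ as $u\ln(2ur)\to0$. Here $\Lambda$ is an explicit staircase function lying between $r+\frac1{2u}$ and $r+\frac1u$. If $ur$ is a constant that is at least $5/2$, we determine the reciprocal of the loss up to an additive constant. In the same asymptotic range, an algorithm that does not know $u$ attains the optimal guarantee. Finally, we show that the items must be small for the formula to hold. Without a size bound, the loss is at least $(3/2-o(1))/r$ as $r\to\infty$. Hence the ratio $\frac{r+1}{r+2}$, which is optimal for $1\le r\le3$, is unattainable for all large $r$.

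**Keywords:** Unweighted knapsack · Removable items · Recourse · Adaptive online algorithms

## 1 Introduction

In the online unweighted knapsack problem, items $o_1,o_2,\dots$ are revealed one per round, and $o_t$ has size $|o_t|\in(0,1]$. A set $S$ has value $v(S)=\sum_{o\in S}|o|$ and is feasible if $v(S)\le1$. An algorithm maintains a feasible set without knowing when the input will stop. Its competitive ratio (CR) is the worst-case quotient of its value by the optimal value. With irrevocable decisions, no deterministic algorithm has a positive CR [10]. If packed items may be removed, the best CR is $(\sqrt5-1)/2$ [9].

Two refinements improve on this constant. The first is *recourse* [2]. Items that have been seen but are not currently packed form the *buffer*. Packing an item upon its arrival is free, and so is removal. Any other insertion is a recourse operation, and at most $r$ of these are allowed over the whole input. Böckenhauer et al. [2] proved that the CR is at most $\frac{r+1}{r+2}$ and that this is tight for $1\le r\le3$. They also gave a weaker guarantee for general $r$. The second refinement is *bound awareness* [7], in which all sizes are known to be at most $u$.

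Fotakis, Gourvès, Pagourtzis and Patsilinakos [5] combined the two models. Let $\rho(u,r)$ be the supremum of the CRs of deterministic algorithms in the combined model, and call
$$P(u,r)=\frac1{1-\rho(u,r)}$$
the *precision*. For $u=1/k$ and integers $r\ge k\ge3$, their results give $k+2\le P\le 2r+3$. They asked for results covering the other combinations of $u$ and $r$. They also introduced *adaptive* algorithms, which do not know $u$ and give up part of the guarantee in exchange.

### 1.1 Contribution

We determine the precision asymptotically when $r\ge1/u$ and $u\ln(2ur)\to0$. In other words, the items are small and the budget ranges from $1/u$ up to $2^{o(1/u)}$. For integers $m\ge1$, define
$$f(2)=\tfrac23,\qquad f(m)=1-\tfrac1{2m}\ \ (m\ne2),\qquad 
\Lambda(u,r)=\max_{m\ge1}\ \min\Big\{\frac{m+1}{u},\ \frac r{f(m)}\Big\}.$$
In Section 2 we prove that $P=(1+o(1))\Lambda$ in this range. If $ur$ is a constant that is at least $5/2$, then $P=\Lambda\pm O(1)$. With $k=1/u$, the function $\Lambda$ takes the following values.

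| Range of $r/k$ | $\Lambda$ |
|---|---|
| $[1,\frac43]$ | $2k$ |
| $[\frac43,2]$ | $\frac32r$ |
| $[2,\frac52]$ | $3k$ |
| $[m-\frac12,\ m+\frac12-\frac1{2m}]$, $m\ge3$ | $\frac{2m}{2m-1}r$ |
| $[m+\frac12-\frac1{2m},\ m+\frac12]$, $m\ge3$ | $(m+1)k$ |

In particular, $r+k/2\le\Lambda\le r+k$. On each plateau, further recourse brings no first-order gain. On each slope, a slightly better size bound brings none.

For fixed $u$ the formula fails. We show that $1-\rho(1/k,r)\ge(1+\frac1{2k^2}-o(1))/r$ as $r\to\infty$. For $k=1$, this strengthens the impossibility result of [2] by a factor of $3/2$ in the loss.

Section 3 shows that, in the range above, the precision $(1-o(1))\Lambda$ can be reached without knowing $u$.

All our algorithms are deterministic. They solve subset-sum instances, and we do not consider running time. We do not treat budgets $r<1/u$.

### 1.2 Additional Related Work

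Other ways of revising decisions include a buffer of bounded total size [8] and paid reservation and removal [3]. Berndt et al. [1] study subset sum with repacking measured relative to the size of the arriving items. Recent bounds for randomized algorithms with removal appear in [6].

We build on several known ideas. Stopping at a nearly full solution and preferring smaller items are standard in [9, 7, 2, 5]. An adversary that follows large items by smaller ones, of which the large sizes are nearly multiples, appears in [5, Lemmas 1 and 2]. Lemma 1 below uses the ordering and pigeonhole argument behind proximity bounds in integer programming [4]. Lemma 4 is inspired by Schnirelmann's density arguments for sumsets [11].

## 2 Algorithms with Recourse

Throughout, $C$ denotes a sufficiently large absolute constant, and all constants hidden in $O(\cdot)$ are absolute. We write $\#Y$ for the number of items in $Y$.

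**Theorem 1.** *Let $u\in(0,1]$, let $r\ge1/u$ be an integer, and put $\Lambda=\Lambda(u,r)$. Then:*

*(a) $P(u,r)\le(1+2u)\Lambda+1$;*

*(b) $P(u,r)\ge\big(1-C\sqrt{u\ln(2ur)}\big)\Lambda$;*

*(c) if $ur\ge5/2$, then $|P(u,r)-\Lambda|\le C(ur)^2\ln(2ur)$.*

Part (a) is proved in Section 2.2, part (c) at the end of Section 2.1, and part (b) in Section 3.

We record some facts for $r\ge1/u$. Since $f$ is increasing and $f(1)=1/2$, we have $2/u\le\Lambda\le2r$. The smallest maximizer $m$ in the definition of $\Lambda$ satisfies
$$m<u\Lambda\le 2ur. \tag{1}$$
This is clear for $m=1$. For $m\ge2$, the inequality $m/u\ge\Lambda$ would make $m-1$ a maximizer too.

### 2.1 Lower Bounds on the Best Competitive Ratio

We multiply all sizes by a real number $N$, so that the capacity is $N$, and we aim for an additive error of $1$. Let $A_t=\{o_1,\dots,o_t\}$.

- The *gap* of a set $Y$ is $g(Y)=N-v(Y)$. It is negative if $Y$ is infeasible.
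- $x_t$ is the gap of an optimal subset of $A_t$. Thus no subset of $A_t$ has its gap in $[0,x_t)$.
- The *lag* of the current solution $S$ in round $t$ is $g(S)-x_t$.
- A set is *full* if its gap lies in $[0,1]$.
- $t_0$ is the first round in which $A_t$ is infeasible.

**Proposition 1.** *Let $m\ge1$ be an integer, $W=m+1$, $w\ge W$ and $0<\eta\le1/4$. Put $E=w\ln(W)/\eta$. Suppose that the items of $A_{t_0}$ have size at most $W$ and that all items have size at most $w$. Then Algorithm 1, which depends only on $N$, $m$ and $\eta$, has lag at most $1$ at the end of every round. Its total recourse is at most*
$$\max\Big\{f(m),\ 1-\frac1W+7\eta\Big\}\,N+O(E).$$

The idea is as follows. A sudden improvement of the optimum can be followed by exchanging few items. Many small improvements can be expensive to follow. However, they create many subset sums close to the capacity, and these limit the cost of all later repacking. If no expensive step has been needed, the remaining danger is a solution consisting of many items of size slightly above $1$. The algorithm prepares for it by packing such items in advance.

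We first describe the exchanges. For sets $S,T$ and $B\subseteq S\triangle T$, the *gain* of $B$ is $v(B\cap T)-v(B\cap S)$. To *apply* $B$ is to replace $S$ by $S\triangle B$.

**Lemma 1.** *Let $T$ be optimal with gap $x>0$, and let $S$ be feasible with $g(S)\le w$. Then $S\triangle T$ can be partitioned into* blocks *that have nonnegative gain and at most $3w/x$ items each.*

*Proof.* No subset $B'$ of $S\triangle T$ has its gain in $[-x,0)$, since $T\triangle B'$ would then be feasible and better than $T$. Take a partition into as many nonempty parts of nonnegative gain as possible, and let $B$ be a part. Its gain lies in $[0,w]$.

List the items of $B$ as follows. Take an item of $S$ next if the running gain is positive and such an item remains. Otherwise take an item of $T$. All running gains then lie in $[-w,w]$.

If $\#B>2w/x+1$, two of the $\#B$ running gains differ by at most $x$. So some nonempty proper subset $B'$ of $B$ has its gain in $[-x,x]$. Both $B'$ and $B\setminus B'$ have gain at least $-x$, and hence nonnegative gain. This contradicts the choice of the partition. Thus $\#B\le2w/x+1\le3w/x$. ∎

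Applying any collection of blocks to $S$ gives a feasible set.

A *unit* is an item with size in $(1,2)$, and a *double* is an item with size in $[2,3]$. If $m\ne2$, every unit is called *light*. If $m=2$, only the units smaller than $3/2$ are light.

The algorithm tracks a set $H_1\subseteq S$ of units and a set $H_2\subseteq S$ of doubles. An item leaves $H_j$ when it leaves $S$, and items join $H_j$ only where we say so. If $o_t$ has the type of $H_j$ and is smaller than the largest item of $H_j$, a *swap* replaces that item by $o_t$, both in $S$ and in $H_j$.

For $m\ne2$, we call $S$ *saturated* if $\#H_1\ge N/2$ or if $S$ has no item of size at least $2$. For $m=2$, we call $S$ saturated if $v(H_2)<N/3$.

---

**Algorithm 1.**

*Start.* Pack every item before round $t_0$. In round $t_0$, move to an optimal solution $S_0$, which needs no recourse. Stop if $S_0$ is full. Let $H_1$ be the set of units of $S_0$. Let $H_2$ be the set of doubles of $S_0$ if $m=2$, and let it be empty otherwise. Execute line I.5, and continue with Phase I unless that line starts Phase II.

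*Phase I, round $t$.*

- **I.1** If $x_t\le1$, move to an optimal solution and stop.
- **I.2** If $o_t$ fits, pack it. Otherwise, if $m=2$ and no long move has been made, swap if possible.
- **I.3** Choose an optimal $T$ and partition $S\triangle T$ into blocks. Apply every block of gain at least $\eta$, starting with the block of $o_t$ if it qualifies. Each application is a *short move*.
- **I.4** If the lag exceeds $1$, make a *long move*: apply the remaining blocks in nonincreasing order of gain per inserted item, until the lag is at most $1-\eta$.
- **I.5** If no long move has been made and some buffered light item does not fit, use Phase II from the next round on.

*Phase II, round $t$.* If $S$ is not saturated, let $c$ be the smallest item of $S$ of size at least $2$ (for $m\ne2$), or the largest item of $H_2$ (for $m=2$).

- **II.1** If $o_t$ fits, pack it.
- **II.2** Otherwise, suppose that $o_t$ is light, $S$ is not saturated, and the buffer holds at least $|c|$ other light items. Then *split* $c$: remove it, pack $o_t$, and pack buffered light items as long as one fits. The inserted items join $H_1$.
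- **II.3** If neither line applies, swap if possible.
- **II.4** If the lag exceeds $1$, or a full set can be reached by inserting at most one buffered item (with any removals), move to a full set using the least recourse, and stop.

---

Stopping means keeping the current set forever. That set is full, so its lag stays at most $1$.

Assume from now on that $S_0$ is not full, and fix $c_0\in A_{t_0}\setminus S_0$. By optimality, $1<x_{t_0}<|c_0|\le W$. The items of $S_0$ of size at most $1$ have total size less than $W$. Otherwise, adding $c_0$ and dropping some of them would give a full set. Hence
$$v(\{o\in S_0:|o|>1\})>N-2W,\qquad v(A_{t_0}\setminus S_0)<2W. \tag{2}$$

#### Analysis of Phase I

Let $\Delta_t=x_{t-1}-x_t$. Call $t$ a *drift round* if $o_t$ does not fit, no swap occurs, and $\Delta_t<\eta$.

**Lemma 2.** *The following hold over the rounds of Phase I with $x_t>1$.*

*(a) $g(S)<W$, and swaps increase the gap by less than $3$ in total. Every buffered item is larger than $x_t$.*

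*(b) The lag is less than $2$ after each move and after line I.3. In a round without a swap, the lag after line I.3 exceeds that of the previous round only in a drift round, and then by at most $\Delta_t$.*

*(c) The sum of $1/x_t$ over all short and long moves is $O(\ln(W)/\eta)$. The short moves insert and remove $O(E)$ items in total.*

*Proof.* (a) Only swaps increase the gap, and they occur only when $W=3$. Apply the swaps, and nothing else, to a copy of $S_0$. This copy contains $H_1\cup H_2$ and never contains $c_0$. Each swap raises its gap by at most $1$. If that gap ever reached $|c_0|$, adding $c_0$ at the first such time would give a full set. So it stays below $|c_0|$, and it is an upper bound on $g(S)$.

An item enters the buffer because it did not fit, because it is larger than an item that did not fit, or because it lies outside an optimal solution. In each case it is larger than the optimal gap at that time, and the optimal gap never increases.

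(b) The lag is at most $1$ at the end of each round. In a round with a swap, it is less than $2$ by (a). If $o_t$ fits, then $\Delta_t\le|o_t|$, so the lag does not grow. In a drift round it grows by at most $\Delta_t$.

In the remaining case, $o_t\notin S$ and $\Delta_t\ge\eta$. Applying all blocks that avoid $o_t$ gives a feasible subset of $A_{t-1}$. Their total gain is therefore at most the previous lag. So the block of $o_t$ has gain at least $\Delta_t$, and it is applied first.

(c) Each move gains at least $\eta$ and ends at a gap $g'<x_t+2<3x_t$. If $m\neq2$, these gaps lie in $(1,W)$ and decrease by at least $\eta$ from one move to the next. Thus $\sum1/g'\le1+\ln(W)/\eta$. If $m=2$, there are at most $5/\eta$ moves, by (a). The last claim follows from Lemma 1. ∎

Suppose that no long move has been made. A light item that is rejected or swapped out does not fit afterwards. So it starts Phase II, unless a short move inserts it in the same round. Together with (2) and Lemma 2(c), this gives:

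**Observation 1.** *Before any long move, and up to the start of Phase II, the buffer holds $O(E)$ light items.*

Consequently, if the algorithm stops at line I.1 without a long move, its total recourse is at most $N/2+O(E)$ for $m\ne2$ and at most $2N/3+O(E)$ for $m=2$. Both are within Proposition 1.

Now suppose that long moves occur, in rounds $t_1<t_2<\cdots$. Then Phase II never starts. Let $\ell_i>1$ be the lag just before the $i$-th long move. Just before the first one, write $x=x_{t_1}$ and $y=g(S)=x+\ell_1$. At that moment, each remaining block has gain less than $\eta$, and the gains add up to $\ell_1<2$.

**Lemma 3.** *The items of $A_{t_1}$ smaller than $y-3\eta$ have total size at most $2W/\eta$.*

*Proof.* Suppose not. Group these items by their block, and let those in no block form one more group, of gain $0$. Take groups in nondecreasing order of the block's gain divided by the group's total size, until their union $R$ has $v(R)\ge W$. The average of this quotient is less than $\eta/W$, so the groups before the last contribute gain at most $\eta$. Thus the blocks meeting $R$ have total gain less than $2\eta$.

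Choose $c\in R\setminus S$ if possible, and $c\in A_{t_0}\setminus S$ otherwise. Since $|c|>1$, the set $S\cup R\cup\{c\}$ has gap less than $y-3\eta$. Remove the items of $R$ from it one at a time. The last set is feasible, because either $c\in R$, or $R\subseteq S$ and $|c|\le v(R)$. The first feasible set $Z$ in this sequence has gap less than $y-3\eta$.

The blocks disjoint from $R\cup\{c\}$ can be applied to $Z$, and their total gain exceeds $y-x-3\eta$. Applying them one at a time takes the gap below $x$ in steps smaller than $\eta<x$. So some set has its gap in $[0,x)$, a contradiction. ∎

The next lemma is the core of the analysis. It provides a shrinking window $[0,L_t]$ of gaps. Drift makes the window more densely covered, while the arrival of small items never makes it less so.

**Lemma 4.** *For the rounds $t\ge t_1$ with $x_t>1$, there are nonincreasing numbers $L_t\in(1,W]$ with the following properties.*

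*(a) The items of $A_t$ smaller than $L_t$ have total size at most $3W/\eta$.*

*(b) We have*
$$D_t:=\frac{\ell_1-4\eta}{L_{t_1}}+\sum_{\substack{t_1<s\le t\\ s\text{ a drift round}}}\frac{\Delta_s}{L_{s-1}}\ \le\ 1-\frac1{L_t}.$$

*Proof.* We maintain a family of intervals in $[0,L_t]$ with three properties:

- their interiors are disjoint, and each has length less than $\eta$;
- all endpoints are gaps of subsets of $A_t$;
- their total length is at least $D_tL_t$.

The endpoints are nonnegative, so they are at least $x_t>1$. Since $D_t>0$, this gives both $L_t>1$ and (b).

In round $t_1$, apply the remaining blocks to $S$ one at a time. The gap descends from $y$ to $x$ in steps smaller than $\eta$. Let $L_{t_1}$ be the first of these gaps that is at most $y-3\eta$. The intervals between consecutive gaps from $L_{t_1}$ down to $x$ have total length at least $\ell_1-4\eta$.

Consider a later round $t$, and put $b=|o_t|$. If it is a drift round, add the interval $[x_t,x_{t-1}]$. It lies below all the old intervals. It also lies below $b$, because $o_t$ did not fit. Whether or not an interval was added, the family now covers at least a fraction $D_t$ of $[0,L_{t-1}]$. If $b\ge L_{t-1}$, put $L_t=L_{t-1}$.

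Suppose that $b<L_{t-1}$. No old interval contains $b$ in its interior. Otherwise, adding $o_t$ to the set that realizes its upper endpoint would give a gap in $(0,\eta)$. So the family divides between $[0,b]$ and $[b,L_{t-1}]$, and it covers at least a fraction $D_t$ of one of these two parts.

- If this holds for $[0,b]$, put $L_t=b$ and keep the intervals in that part.
- Otherwise put $L_t=L_{t-1}-b$, keep the intervals in $[b,L_{t-1}]$, and translate them by $-b$. These intervals are all old, so adding $o_t$ realizes the translated endpoints.

For (a), Lemma 3 covers the items of $A_{t_1}$. A later item $o_s$ can be smaller than $L_t$ only if the second option was used in round $s$. In that round the window shrank by $|o_s|$. So such items have total size at most $W$. ∎

Buffered items are larger than $x_t$. By Lemma 4(a), a feasible set therefore contains at most
$$\frac N{L_t}+\frac{3W}{\eta x_t} \tag{3}$$
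of the items that are buffered in round $t$.

Put $\gamma_i=\ell_i-1+\eta$. In the $i$-th long move, the blocks before the last one gain less than $\gamma_i$, out of a total of $\ell_i>1$. By the order of the blocks, they insert at most $\gamma_i\,\#(T\setminus S)$ items. The cost of the move is thus at most
$$\frac{\gamma_iN}{L_{t_i}}+\frac{3W\gamma_i}{\eta x_{t_i}}+\frac{3w}{x_{t_i}}.$$
By Lemma 2(b), we have $\gamma_1<2$ and $\gamma_i<2\eta$ for $i\ge2$. By Lemma 2(c), the last two terms then sum to $O(E)$ over all long moves.

For $i\ge2$, the lag was at most $1-\eta$ after round $t_{i-1}$. So $\gamma_i$ is at most the sum of $\Delta_s$ over the drift rounds $s\in(t_{i-1},t_i]$. Summing over these rounds,
$$\frac{\gamma_i}{L_{t_i}}\le\sum_s\frac{\Delta_s}{L_{s-1}}+2\eta\Big(\frac1{L_{t_i}}-\frac1{L_{t_{i-1}}}\Big).$$
For $i=1$ we have $\gamma_1/L_{t_1}\le(\ell_1-4\eta)/L_{t_1}-1/W+5\eta$. Let $t$ be the last round with $x_t>1$. Adding these inequalities gives
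$$\sum_i\frac{\gamma_i}{L_{t_i}}\le D_t-\frac1W+7\eta .$$
By (3), a final move at line I.1 costs at most $N/L_t+O(E)$. By Lemma 4(b), the total recourse is at most $(1-1/W+7\eta)N+O(E)$, as required.

#### Analysis of Phase II

When Phase II starts, the algorithm has spent $O(E)$. Call a round *critical* if the lag exceeds $1$ at line II.4 and no full set can be reached with at most one insertion.

**Lemma 5.** *Statement (a) holds at the start of Phase II, and at line II.4 whenever no full set can be reached with at most one insertion.*

*(a) The buffer contains a light item, and no buffered item fits. In particular, $1<g(S)<2$.*

*(b) A split of $c$ costs less than $w$. If it does not produce a full set, it inserts $j<|c|$ units and costs $j-1$.*

*(c) In a critical round, one can declare $O(E)$ buffered items* exceptional *so that the others satisfy the following. Units are at least as large as every item of $H_1$. Doubles are at least as large as every item of $H_2$. If $S$ is not saturated, none of them is light.*

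*(d) In a critical round, the following hold. If $m\ne2$ and $S$ is saturated, then $\#H_1\ge N/2-O(E)$. If $m=2$, then $v(H_1)+v(H_2)\ge N-O(E)$.*

*Proof.* (a), (b) All buffered items are larger than $1$. So whenever $g(S)<2$, inserting a buffered item that fits gives a full set. This proves (a) at the start, where $x_t>1$.

Line II.1 lowers the gap. A swap raises the gap by at most $1$, and the item swapped out does not fit. If another buffered item fits after the swap, inserting it gives a full set.

In a split, $o_t$ did not fit before, and it fits once $c$ is removed. After $j-1$ further insertions, the gap is less than $|c|-(j-1)$. So $j-1<|c|$, and a light item remains in the buffer. If the new gap exceeds $1$, then $j<|c|$. The remaining light items do not fit, so the gap is again below $2$.

(c) Once $S$ is saturated, it stays saturated. Before that, the number of buffered light items can grow only while it is less than $w$. By Observation 1, it is therefore $O(E)$.

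We declare the following buffered items exceptional:

- those of $A_{t_0}\setminus S_0$, and those removed by short moves;
- the light items that were buffered at the start of Phase II or at the last split;
- all light items, if $S$ is not saturated.

Any other buffered unit or double was at least as large as all items of the corresponding $H_j$ when it entered the buffer. The maximum of $H_2$ never increases. The maximum of $H_1$ increases only in a split, which adds only light items. This proves (c).

(d) The items of $S$ of size at most $1$ have total size less than $2$. Otherwise, inserting a buffered light item and dropping some of them would give a full set. Also, an item larger than $1$ that is packed at line II.1 gives a full set.

Let $m\ne2$. The units of $S$ outside $H_1$ were packed by short moves or at line I.2. Line I.2 packs at most $W$ units, since each lowers the gap by more than $1$. If $S$ has no item of size at least $2$, it has at least $(N-4)/2$ units, and the claim follows.

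Let $m=2$. By (2) and Lemma 2, we have $v(H_1\cup H_2)\ge N-O(E)$ when Phase II starts. So the other items of $S$ have total size $O(E)$ at that time. Only items of size at most $1$ are added to them later, and $g(S)<2$. ∎

In a critical round, let $y=g(S)$, let $T$ be optimal with gap $x$, and put $Q=T\setminus S$. Then $x<y-1<1$, so line II.4 is well defined. Every item of $Q$ is larger than $y$.

Form as many disjoint pairs as possible between the non-exceptional units of $Q$ and the items of $H_1\setminus T$. Let $p_1$ be their number. In the same way, form $p_2$ pairs between the non-exceptional doubles of $Q$ and $H_2\setminus T$. Put $p=p_1+p_2$. Let $n$ be the number of unpaired non-exceptional items of $Q$.

**Lemma 6.** *The final move costs at most $K+O(E)$, where $K=(y-1)p+n$.*

*Proof.* In each pair, the item of $Q$ exceeds its partner by an amount in $[0,1]$. Let $D$ be the sum of these differences.

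If $D\ge1$, the $\lceil(y-1)p\rceil$ largest differences add up to at least $y-1$. Perform these exchanges on $S$, one at a time, until the gap is at most $1$. The resulting set is full, and the cost is at most $(y-1)p+1$.

If $D<1$, start from $T$ and restore the partners in the $\lfloor(2-y)p\rfloor$ pairs with the smallest differences. The resulting gap lies between $x$ and $x+2-y<1$. The cost is at most $\#Q-(2-y)p+1=K+O(E)$. ∎

Put $h=\#H_1$ and $i=\#(H_1\cap T)$. There are two cases.

*Case A: every non-exceptional unit of $Q$ is paired.* Then $yp+2n\le N$. Since $y-1\le y/2$, we get $K\le N/2$.

*Case B: some non-exceptional unit of $Q$ is unpaired.* Then all of $H_1\setminus T$ is paired, so
$$h=i+p_1,\qquad i+y(p+n)\le N. \tag{4}$$

We complete the proof for $m\ne2$ here. The case $m=2$ needs a longer calculation, which is in the Appendix.

In Case B, $S$ is saturated by Lemma 5(c), so $h\ge N/2-O(E)$. Using $p=p_1$ and $1/y\ge2-y$, we obtain
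$$K\le\frac{N-i}y-(2-y)p\le\frac Ny-(2-y)h\le\Big(\frac1y+\frac y2-1\Big)N+O(E)\le\frac N2+O(E).$$
So the final move costs at most $N/2+O(E)$ in both cases.

It remains to bound the cost of the splits, whether or not a critical round occurs. A split that produces a full set costs $O(E)$, and we ignore it. After any split, $\#H_1\le N/2+w$.

If every split item has size at most $m+1$, then $j\le m$ in each split. The splits then cost at most $(1-1/m)(N/2+w)$.

Otherwise, all items of $S$ with size in $[2,W]$ have been split, since the smallest is always split first. The total cost equals the final value of $\#H_1$, minus its value at the start of Phase II, minus the number of splits. By (2) and Lemma 2(c), the two subtracted terms add up to at least $N/W-O(E)$. Since $W\le2m$, the cost is again at most $(1-1/m)N/2+O(E)$.

The total is $(1-\frac1{2m})N+O(E)$. Together with the Appendix, this proves Proposition 1. ∎

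From round $t_0$ on, the optimum is at least $N-W$. So when $N>W$,
$$\text{Algorithm 1 has CR at least }1-\frac1{N-W}. \tag{5}$$

*Proof of Theorem 1(c).* If $ur\ge5/2$, the choice $m=3$ gives a value of at least $3/u$ in the definition of $\Lambda$. By this and (1), there is a maximizer $m$ with $3\le m\le2ur$.

Take $\eta=1/(28m)$, $w=W$ and $N=\Lambda-C_0m^2\ln m$, for a large constant $C_0$. We may assume that $N>W$, since otherwise the lower bound is trivial. The scaled sizes are at most $u\Lambda\le W$. Moreover, $1-1/W+7\eta\le f(m)$ and $E=O(m^2\ln m)$. Since $f(m)\Lambda\le r$, the recourse is at most $r$. By (5), $P\ge\Lambda-O(m^2\ln m)$. The opposite inequality follows from part (a), because $2u\Lambda\le4ur$. ∎

### 2.2 Upper Bounds on the Best Competitive Ratio

In the following instances, each size is an integer *level* plus a tiny perturbation. We use one counting fact repeatedly.

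**Observation 2.** *If the total level of the solution does not change in a round, the recourse in that round is at least the increase in the number of packed items.*

Indeed, only the arriving item can be inserted for free, and inserting it forces a removal.

**Lemma 7.** *Let $m\ge2$ be an integer, and let $M$ be a positive multiple of $2m$. If $u>\frac m{M+1}$ and $r<f(m)M$, then $\rho(u,r)\le\frac M{M+1}$.*

*Proof.* Scale the capacity to $M+1$, and suppose that some algorithm has CR greater than $M/(M+1)$.

Batch $0$ consists of $M/m$ items of level $m$. It is followed by batches $1,\dots,2r+2$. Each odd batch has $M/2$ items of level $2$, and each even batch has $M$ items of level $1$. An item of batch $s$ exceeds its level by $\tau_s=\tau_0/(2M)^s$, where $\tau_0>0$ is sufficiently small.

A set of these items is feasible exactly when its total level is at most $M$. From the end of batch $0$ on, the algorithm must hold total level exactly $M$, because $(M-1)/M<M/(M+1)$.

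After batch $s\ge1$, the adversary could instead present one last item, whose size is $1$ minus the total perturbation of batch $s$. This item and batch $s$ together fill the knapsack exactly. They form the only feasible set of level $M+1$, since any earlier item has a larger perturbation than all of batch $s$. The algorithm would have to move to this set. Hence its remaining budget is at least the number of unpacked items of batch $s$.

Among the $r+1$ batches of level $1$, some batch is processed without recourse. Let $R$ be the remaining budget during this batch. Let $a$ and $b$ be the numbers of packed items of levels $1$ and $2$ at its start.

The preceding batch has level $2$, so $b\ge M/2-R$. During the batch, an arriving item can only replace another item of level $1$, so $a\ge M-R$. Since $a+2b\le M$, it follows that $R\ge M/3$.

At the start of the batch, at least $a+b+(M-a-2b)/m$ items are packed, compared with $M/m$ after batch $0$. By Observation 2, $r-R\ge a(1-1/m)+b(1-2/m)$. Therefore
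$$r\ge\Big(1-\frac1m\Big)M+\frac Rm+\Big(1-\frac2m\Big)\max\Big\{0,\frac M2-R\Big\}.$$
For $m=2$, the right side is at least $M/2+M/6$. For $m\ge3$, we have $1-2/m\ge1/m$, so it is at least $(1-\frac1{2m})M$. In both cases $r\ge f(m)M$, a contradiction. ∎

*Proof of Theorem 1(a).* Let $m=\lfloor u\Lambda\rfloor\ge2$. Since $(m+1)/u>\Lambda$, the definition of $\Lambda$ gives $r\le f(m)\Lambda$. Let $M$ be the least multiple of $2m$ that exceeds $\Lambda$. Then Lemma 7 applies, and $P\le M+1\le\Lambda+2u\Lambda+1$. ∎

When $u$ is fixed, the adversary can first force a constant fraction of the budget to be wasted.

**Theorem 2.** *For every fixed integer $k\ge1$,*
$$\liminf_{r\to\infty}\ r\,\big(1-\rho(1/k,r)\big)\ge1+\frac1{2k^2}.$$
*In particular, $\rho(1,r)<\frac{r+1}{r+2}$ for all sufficiently large $r$.*

*Proof.* Take integers $p\ge2$ and $z\ge1$. Put $q=kp$, $d=2qz+1$ and $n=(q+1)d$, and scale the capacity to $n$. Consider an algorithm with CR greater than $1-1/n$.

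In the first part of the input, every item exceeds its level by a sufficiently small $\tau>0$. A *small* item has weight $1$ and level $d+e$. A *large* item has weight $p$ and level $pd+e$. We call $e$ the excess. The input starts with $q$ small items of excess $0$. For $s=0,\dots,z-1$, stage $s$ then presents:

1. $q-p$ small items of excess $2s+2$;
2. for each $i=0,\dots,p-1$, a large item of excess $2sp+2i+1$, followed by a small item of excess $2s+2$.

Every excess is at most $2z$ times the weight. So every level is at most $p(d+2z)=(n-1)/k$, and the size bound holds. Also, a set is feasible exactly when its weight is at most $q$. The feasible sets of maximum level are those of weight $q$ with the largest total excess. The algorithm must always hold such a set, because losing one level gives a ratio below $1-1/n$.

In stage $s$, measure each excess relative to $2s$ times the weight. Older items then contribute at most $0$, and $q$ older small items contribute exactly $0$. After the large item with index $i$ arrives, small items alone give at most $2(q-p+i)$. The best set containing a large item gives $2(q-p+i)+1$. After the next small item, small items alone give $2(q-p+i)+2$, and the best set containing a large item is unchanged.

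So the algorithm must pass from a set with at most $q-p$ small items to a set with $q$ small items in one round. This costs at least $p-1$. The first part therefore costs at least $zp(p-1)$, and it ends with $q$ packed items of total level $n-1$.

Now present $n$ items of size exactly $1$. Before the last of them arrives, the algorithm must hold level $n-1$. After it arrives, the algorithm must hold all $n$ of them. By Observation 2, this costs at least $n-q-1$.

As $z\to\infty$, the total cost is at least $(\theta_p-o(1))n$, where
$$\theta_p=1+\frac{p(p-1)}{2q(q+1)}.$$
Given $r$, choose the least $z$ for which the cost bound exceeds $r$. Then $1-\rho(1/k,r)\ge1/n=(\theta_p-o(1))/r$. Finally, $\theta_p\to1+1/(2k^2)$ as $p\to\infty$. ∎

Since $\Lambda(1/k,r)\sim r$ for fixed $k$, the condition $u\to0$ cannot be dropped from our asymptotic formula. We do not know whether the logarithm in Theorem 1(b) is needed, or whether the constant in Theorem 2 is tight.

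## 3 Adaptive Algorithms

Algorithm 1 needs no parameter before round $t_0$. In addition, the leading term of Proposition 1 depends only on the items seen up to that round. This allows us to do without knowledge of $u$.

**Theorem 3.** *For every integer $r\ge1$ and every $0<\delta<1/C$, there is an algorithm that knows only $r$ and $\delta$, uses at most $r$ recourse operations, and has the following guarantee. For every $u$ with $ur\ge1$ and $u\ln(2ur)\le\delta^2$, its CR on instances with sizes at most $u$ is at least*
$$1-\frac1{(1-C\delta)\,\Lambda(u,r)}.$$

*Proof.* Pack all items before round $t_0$. In that round, let $u_0$ be the maximum of $1/r$ and the sizes seen so far. Put $\Lambda_0=\Lambda(u_0,r)$, and let $m$ be its smallest maximizer. Run Algorithm 1 with
$$\eta=\delta,\qquad N=(1-C_1\delta)\Lambda_0,$$
where $C_1$ is a large constant. If a move would exceed the budget, keep the current solution forever.

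Let $u$ satisfy the hypotheses and bound all sizes. Then $u_0\le u$, so $\Lambda_0\ge\Lambda(u,r)$. The scaled items of $A_{t_0}$ have size at most $u_0\Lambda_0\le W$. By (1) and $N\le2r$, Proposition 1 applies with $w=4ur$, and
$$E\le\frac{4ur\ln(4ur)}\delta\le8\delta r.$$
We have $1-1/W\le f(m)$ for every $m$, and $f(m)\Lambda_0\le r$. So the recourse is at most
$$(f(m)+7\delta)N+O(\delta r)\le(1-C_1\delta)r+O(\delta r)\le r,$$
and the budget is never exceeded.

Finally, (1) gives $W\le2u_0\Lambda_0=O(\delta)\Lambda_0$. Hence $N-W\ge(1-C\delta)\Lambda_0$, and (5) proves the claim. ∎

*Proof of Theorem 1(b).* Apply Theorem 3 with $\delta=\sqrt{u\ln(2ur)}$. If $C\delta\ge1$, there is nothing to prove. ∎

Theorem 1(a) also applies to algorithms that know $u$. So for $ur\ge1$ and $u\ln(2ur)\le\delta^2$, even a perfect prediction of the size bound improves on the precision in Theorem 3 by a factor of only $1+O(\delta)$, for small $\delta$.

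## Appendix: Phase II for $m=2$

We show that Phase II costs at most $2N/3+O(E)$. As before, we ignore a split that produces a full set.

Every other split inserts at most two units and costs at most half their number. So the splits cost at most $h/2$ in total. Just after a split, $v(H_2)\ge N/3-3$, and swaps only decrease $v(H_1)$. Thus, if a split has occurred,
$$h\le v(H_1)\le2N/3+3. \tag{6}$$
The splits therefore cost at most $N/3+2$, which suffices if there is no critical round.

Consider a critical round. A buffered light item does not fit, so $1<y<3/2$.

**Case A.** If no split has occurred, the bound $K\le N/2$ suffices. Otherwise it is enough to show that $K\le N/3+O(E)$.

Since a split has occurred, $S$ contains a light item $c$. Exchanging $c$ for a buffered item with size in $[2,y+1]$ would give a gap in $(0,1)$. This is impossible in a critical round. So all items of $Q$ of size at least $2$ are larger than $y+1$, and
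$$yp_1+(y+1)(p_2+n)\le N. \tag{7}$$

Suppose first that every non-exceptional double of $Q$ is paired. Then $yp+3n\le N$. Since $y-1\le y/3$, we get $K\le N/3$.

Otherwise, $T$ contains each item of $H_2$ or its partner, which is at least as large. By (6) and Lemma 5(d), $v(H_2)\ge N/3-O(E)$. Hence
$$yp_1+(y+1)n\le2N/3+O(E). \tag{8}$$
Adding $y-1$ times (7) to $2-y$ times (8) gives
$$yp_1+(y+1)\big((y-1)p_2+n\big)\le(y+1)N/3+O(E).$$
For $1<y<3/2$ we have $y\ge(y+1)(y-1)$. So the left side is at least $(y+1)K$, as required.

**Case B.** By (4), the splits and the final move together cost at most $\Omega+O(E)$, where
$$\Omega=\frac i2+\Big(y-\frac12\Big)p+n.$$

If $S$ is not saturated, the non-exceptional items of $Q$ have size at least $3/2$. Then $i+\frac32(p+n)\le N$, and so $\Omega\le2N/3$.

If $S$ is saturated, then $v(H_1)\ge2N/3-O(E)$ by Lemma 5(d). Since $T$ contains each item of $H_1$ or its partner, we have $yn\le N/3+O(E)$. Using (4),
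$$\Omega\le\Big(1-\frac1{2y}\Big)(i+yp+yn)+\Big(\frac32-y\Big)n
\le\Big(1-\frac1{2y}\Big)N+\Big(\frac32-y\Big)\frac N{3y}+O(E)=\frac{2N}3+O(E).$$
This completes the proof of Proposition 1. ∎
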